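# The Optimization Landscape of Maximum Mean Discrepancy for Linear Unmixing and Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximum Mean Discrepancy (MMD) is used to train generative models whose likelihood is hard to evaluate. Its landscape is known to be benign for a few Gaussian models and for mixtures on the line. We prove that it is benign for linear unmixing with any number of affinely independent vertices, in any dimension and at any noise level. The same theorem covers equally weighted mixtures of any number of Gaussians with affinely independent means. The kernel is a Gaussian kernel on whitened data, with polynomially large bandwidth. On a ball that grows with the bandwidth, every critical point is either the true parameter or a strict saddle, and gradient descent recovers the model from almost every initialization in this ball. No separation or overparameterization is needed, and polynomially many real and generated samples suffice. Bad local minima appear if either the whitening or the large bandwidth is dropped.

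## 1 Introduction

Many generative models are easy to sample from but have no usable likelihood. Such models are trained by comparing generated samples with observed ones. MMD [11] is a convenient way to make the comparison, since it requires only kernel evaluations and no adversary. The resulting objective is non-convex, and it is natural to ask when gradient descent (GD) finds the right model.

Alon, Globerson and Wiesel [2] answered this question in three cases: a Gaussian with unknown mean, a Gaussian with unknown rank-one covariance, and a mixture of two Gaussians with means $\pm\mu$. In each case the unknown is a single vector. They also experimented with *linear unmixing*, where an observation is a noisy random convex combination of $r$ unknown vertices. The likelihood is then an integral over a simplex, so this is the kind of model for which MMD is intended. They gave no guarantee for it, and reported that training worked well only after initialization by a specialized algorithm.

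We study this model together with mixtures of $r$ Gaussians. Both have several components that compete for the same data, which is a familiar source of bad local optima. We show that MMD does have bad local minima here, already for a triangle in the plane. We also show that a kernel chosen from the covariance of the data removes them, for every $r$.

**Our contribution:** We prove that a wide Gaussian kernel on whitened data gives a benign landscape for both models (Theorem 1). The main step is to show that aligning two regular simplices by their third moments has no bad local optima (Theorem 2). We deduce convergence of GD, and a polynomial guarantee for finite real and generated samples (Theorem 3). Finally, we show that neither requirement on the kernel can be dropped (Theorem 4).

### 1.1 Related Work

After [2], the closest landscape result for MMD is that of Logarajah, Knoblauch and Sharrock [19]. They exclude bad local minima for one-dimensional mixtures with trainable weights and sufficiently many components. Convergence results for general models, such as [5, 16], rely on additional conditions along the trajectory or on gradient dominance. We know of no earlier benign landscape theorem for MMD in linear unmixing, or in multivariate mixtures with an arbitrary number of components.

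The likelihood of an equally weighted mixture can have bad local maxima once there are three components [15]. Global convergence of EM is known on the line with free weights [6], and that of gradient EM is known for separated mixtures with extra fitted components [22].

Both of our models can be learned in polynomial time by special purpose methods that whiten the data and then decompose a third moment [3, 4, 13]. Our subject is the landscape of a general purpose loss that fits all the vertices at once. Ge et al. [9] designed a strict saddle objective for fourth-order orthogonal tensor decomposition. Najafi et al. [21] proposed a gradient method for a relaxed simplex likelihood.

Our reduction to successive moment matching follows an idea developed for high-noise likelihoods by Fan et al. [8] and by Katsevich and Bandeira [17]. The latter classify the resulting critical points for two components and for one dimension. Our second-moment step is a variant of standard arguments for matrix factorization [7, 10]. The closest result to Theorem 2 is D. Jin's classification of the local maxima of $\sum Q_{ab}^4$ on the orthogonal group [14a], which also uses a rank-two ascent direction. Our objective is $\sum Q_{ab}^3$, whose terms have both signs, and we may only use rotations that fix the all-ones vector.

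## 2 Problem Setup

Let $r\ge3$, and let $P_A$ be the law of
$$x=Ab+w,\qquad A\in\mathbb R^{d\times r},\qquad w\sim\mathcal N(0,\Sigma). \tag{1}$$
The covariance $\Sigma$ is known and may be singular. The hidden vector $b$ lies in the probability simplex and is independent of $w$. Its law is known, non-constant and invariant under permutations of the coordinates. The data $Y$ follow $P_{A^*}$, where the columns of $A^*$ are affinely independent. As in [2], we use the squared discrepancy
$$\mathrm{MMD}(A)=\mathbb E\,k(X,X')+\mathbb E\,k(Y,Y')-2\,\mathbb E\,k(X,Y),$$
with independent $X,X'\sim P_A$ and $Y,Y'\sim P_{A^*}$. Unmarked norms of matrices and tensors are Frobenius norms, derivatives are measured in operator norm, and $\circ$ is the entrywise product.

**The hidden vector.** Put $\Pi=I-\mathbf 1\mathbf 1^T/r$. Up to scale, the only symmetric quadratic and cubic forms on $\mathbf 1^\perp$ are the power sums. Hence there are $\rho>0$ and $\tau$ such that $z=\Pi b/\sqrt\rho$ satisfies
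$$\mathbb Ez=0,\qquad \mathbb Ezz^T=\Pi,\qquad \mathbb Ez^{\otimes3}=\tau\sum_{j=1}^r(\Pi e_j)^{\otimes3}. \tag{2}$$
We assume $\tau\ne0$ and set $K=r+1/\rho+1/|\tau|$. There are two main examples.

- **Linear unmixing.** If $b\sim\mathrm{Dirichlet}(\alpha\mathbf 1)$, then $1/\rho=r(r\alpha+1)$ and $\tau=2\rho^{-1/2}/(r\alpha+2)$. The model in [2] has $\alpha=1$, so $K\le(r+1)^2$.
- **Gaussian mixtures.** If $b$ is uniform on $e_1,\dots,e_r$, then $\rho=1/r$, $\tau=\sqrt r$ and $K\le2r+1$.

**The kernel.** The matrix $\Gamma=\mathrm{Cov}(Y)-\Sigma=\rho A^*\Pi A^{*T}$ has rank $r-1$. Let $\bar\Gamma$ be $\Gamma$ plus the orthogonal projection onto its null space, and let $W=\bar\Gamma^{-1/2}$. For $\sigma^2\ge4\operatorname{tr}(W\Sigma W)$, we use
$$k(x,y)=\exp\!\big(-\tfrac12(x-y)^TH^{-1}(x-y)\big),\qquad H=\sigma^2\bar\Gamma-2\Sigma. \tag{3}$$
Without noise, this is the usual RBF kernel applied to whitened data.

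We make the invertible affine change of parameters
$$\theta=(m,B),\qquad m=W(A\mathbf 1/r-\mathbb EY),\qquad B=\sqrt\rho\,WA\Pi .$$
Then $B\mathbf 1=0$ and $W(Ab-\mathbb EY)=m+Bz$. The true parameter is $(0,B^*)$. Here $B^{*T}B^*=\Pi$, and $\Pi_*=B^*B^{*T}$ is a projection of rank $r-1$. Relabeling the vertices gives the solution set
$$\Theta^*=\{(0,B^*Q):Q\text{ is a permutation matrix}\}.$$

Integrating out independent noises $w,w'$ gives
$$\mathbb E\,k(x+w,y+w')=\kappa\, e^{-\|W(x-y)\|^2/2\sigma^2},\qquad \kappa=\det(I-2W\Sigma W/\sigma^2)^{1/2}\in[2^{-1/2},1].$$
Thus $L(\theta)=\mathrm{MMD}(A)/\kappa$ is the squared discrepancy between $m+Bz$ and $B^*z$ under the RBF kernel of bandwidth $\sigma$.

**Definition 1.** A critical point is a *strict saddle* if its Hessian has a negative eigenvalue. A local minimum is *bad* if its loss is positive.

## 3 Theoretical Results

We first describe the landscape (Section 3.1) and solve the rotation problem on which it depends (Section 3.2). We then consider algorithms (Section 3.3) and other kernels (Section 3.4).

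### 3.1 Unmixing and Mixtures with Unknown Vertices

**Theorem 1.** *There is a universal constant $C$ with the following property. Consider the model (1) and the kernel (3), with $\sigma\ge K^C$. If*
$$\|\theta\|\le\sqrt\sigma,\qquad\|\nabla L(\theta)\|\le\sigma^{-8},\qquad\nabla^2L(\theta)\succeq-\sigma^{-8}I,$$
*then*
$$\operatorname{dist}(\theta,\Theta^*)\le\sigma^7\|\nabla L(\theta)\|.$$
*In particular, every critical point in the ball $\|\theta\|\le\sqrt\sigma$ either recovers $A^*$ up to the order of its columns or is a strict saddle.*

*Proof.* Write $\varepsilon=1/\sigma$. Here and in the appendices, $O(\cdot)$ hides a fixed power of $K$, independent of $d$, $\sigma$ and $C$. We choose $C$ last, so that each $O(\varepsilon)$ term is smaller than any required fixed inverse power of $K$.

Define
$$\phi_j(x)=e^{-\varepsilon^2\|x\|^2/2}x^{\otimes j},\qquad U_j(\theta)=\mathbb E\phi_j(m+Bz)-\mathbb E\phi_j(B^*z).$$
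Expanding $e^{\varepsilon^2\langle x,y\rangle}$ gives $L=\sum_{j\ge0}\varepsilon^{2j}\|U_j\|^2/j!$. We group the terms as
$$L=\varepsilon^2\|F_1\|^2+\varepsilon^4\|F_2\|^2+\varepsilon^6\|F_3\|^2, \tag{4}$$
where
$$F_1=U_1,\qquad F_2=\big(U_2/\sqrt2,\,-U_0/\varepsilon^2\big),\qquad F_3=\big(\varepsilon^{j-3}U_j/\sqrt{j!}\big)_{j\ge3}.$$
The errors in the second and third moments are
$$G=mm^T+BB^T-\Pi_*,\qquad T=\mathbb E(m+Bz)^{\otimes3}-\mathbb E(B^*z)^{\otimes3}.$$
Put $\bar F_2=(G/\sqrt2,\operatorname{tr}G/2)$.

By Lemma 6, the gradient bound forces $\|\theta\|=O(1)$. On such a set, Lemma 5 gives
$$F_1=m+O(\varepsilon^2),\qquad F_2=\bar F_2+O(\varepsilon^2),\qquad\|F_3\|^2=\|T\|^2/6+O(\varepsilon^2), \tag{5}$$
with the same error bounds for the first two derivatives.

*The mean.* Since $\partial_mF_1=I+O(\varepsilon^2)$, the bound on $\nabla_mL$ gives
$$F_1=O(\varepsilon^2\|\partial_mF_2\|+\varepsilon^4).$$
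Thus $F_1$ and $m$ are $O(\varepsilon^2)$. It follows that $\partial_mF_2=O(\varepsilon^2)$, and the same bound improves to $F_1=O(\varepsilon^4)$.

For each direction $\dot B$ of size $O(1)$, there is a correction $\dot m=O(\varepsilon^2)$ such that $DF_1[\dot m,\dot B]=0$. In this corrected direction, the first term of (4) has first derivative zero and second derivative $O(\varepsilon^8)$.

*The covariance.* Let $g(B)=\|\bar F_2(0,B)\|^2$. Differentiating (4) in the corrected directions and dividing by $\varepsilon^4$ gives
$$\nabla g(B)=O(\varepsilon^2),\qquad\nabla^2g(B)\succeq-O(\varepsilon^2)I.$$
By Lemma 7, $B=B^*Q+O(\varepsilon^2)$ for an orthogonal $Q$ with $Q\mathbf 1=\mathbf 1$. In particular, $F_2=O(\varepsilon^2)$.

*The rotation.* Let $f(Q)=\sum_{a,b}Q_{ab}^3$. We have $\langle\Pi e_a,Q\Pi e_b\rangle=Q_{ab}-1/r$ and $\sum_{a,b}(Q_{ab}-1/r)^3=f(Q)-3+2/r$. Hence (2) gives
$$\|T(0,B^*Q)\|^2=2\tau^2\,(r-f(Q)). \tag{6}$$

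Let $S$ be skew-symmetric, with $S\mathbf 1=0$ and $\|S\|=1$. Consider the curve $(m+s\dot m,Be^{sS})$, where $\dot m$ is the correction for $\dot B=BS$. The matrix $BB^T$ is constant along it. At $s=0$ we therefore have $F_1'=0$ and $F_1'',F_2',F_2''=O(\varepsilon^2)$. The first two terms of (4) contribute $O(\varepsilon^8)$ to both $L'$ and $L''$.

Writing $f_S(s)=f(Qe^{sS})$, we obtain from (5) and (6)
$$L'=-\tfrac13\tau^2\varepsilon^6f_S'(0)+O(\varepsilon^8),\qquad L''=-\tfrac13\tau^2\varepsilon^6f_S''(0)+O(\varepsilon^8).$$
The hypotheses give $L'=O(\varepsilon^8)$ and $L''\ge-O(\varepsilon^8)$. Hence $f_S'(0)=O(\varepsilon^2)$ and $f_S''(0)\le O(\varepsilon^2)$ for every such $S$.

By Theorem 2 below, $Q$ is within $O(\varepsilon^2)$ of a permutation matrix. Thus $\operatorname{dist}(\theta,\Theta^*)=O(\varepsilon^2)$. A local argument, given in Appendix A.1, turns this into the stated bound. ∎

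The vertices may be arbitrarily close to each other relative to the noise. The noise enters only through the lower bound on $\sigma$ that accompanies (3).

### 3.2 Regular Simplex with Unknown Rotation

Once two moments are matched, the model and the data are described by two regular simplices with a common center. The next theorem says that the third moment aligns them.

**Theorem 2.** *There is a universal $c_0$ such that the following holds for $0\le\eta\le r^{-c_0}$. Let $Q\in\mathbb R^{r\times r}$ be orthogonal with $Q\mathbf 1=\mathbf 1$. Suppose that*
$$|f_S'(0)|\le\eta\|S\|,\qquad f_S''(0)\le\eta\|S\|^2$$
*for all skew-symmetric $S$ with $S\mathbf 1=0$. Then $Q$ is within distance $\eta$ of a permutation matrix.*

*Proof.* In this proof, the constants in $O(\eta)$ are universal. Put $t=1/r$, $P=Q\circ Q$ and $\Lambda=Q^TP$. Since $P$ is doubly stochastic, $\|\Lambda\|_{\rm op}\le1$ and $\Lambda\mathbf 1=\Lambda^T\mathbf 1=\mathbf 1$. We have $f_S'(0)=3\langle\Lambda,S\rangle$, so taking $S=\Lambda-\Lambda^T$ gives
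$$\|\Lambda-\Lambda^T\|\le\eta. \tag{7}$$

*An ascent direction.* Suppose that $c=Q_{ij}\in(0,1)$ is a largest entry of both its row and its column. Let $q=Q^Te_i$ be the row, let $e=e_j$, and let $x=Qe$ be the column. Then
$$q^Te=c,\qquad\Lambda^Tq=q\circ q,\qquad\Lambda e=Q^T(x\circ x),\qquad q^T\Lambda e=c^2.$$
Define
$$\lambda=\tfrac12\Big(\sum_aq_a^3+\sum_ax_a^3\Big)=\tfrac12(q^T\Lambda q+e^T\Lambda e),\qquad\mu=q^T\Lambda^2e.$$
We rotate in the plane of $u=q-t\mathbf 1$ and $v=e-t\mathbf 1$, taking $S=uv^T-vu^T$. Then $\|S\|^2\le2$, and Lemma 8 gives
$$\tfrac16f_S''(0)=h_1+t\,h_2+O(\eta),\qquad h_1=c-c^3+\mu-\lambda,\qquad h_2=1+\lambda-c-c^2. \tag{8}$$
We claim that $h_1\ge-O(\eta)$ and $h_2\ge4t(1-c)-O(\eta)$.

*The bound on $h_1$.* Let
$$y_1=\sum_aq_a^2(c-q_a),\qquad y_2=\sum_ax_a^2(c-x_a).$$
Both are nonnegative, and $y_1+y_2=2(c-\lambda)$. There are two cases.

(A) Suppose that $y_1+y_2\le1-c^2$. Put $n_1=cq-\Lambda^Tq$ and $n_2=ce-\Lambda e$. Then $\langle n_1,n_2\rangle=\mu-c^3$, so
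$$2h_1=y_1+y_2+\|n_1+n_2\|^2-\|n_1\|^2-\|n_2\|^2.$$
The inner products of $n_1+n_2$ with $q$ and $e$ are $y_1$ and $y_2$. Since $\|qq^T+ee^T\|_{\rm op}=1+c$, we get $\|n_1+n_2\|^2\ge(y_1^2+y_2^2)/(1+c)$. Moreover,
$$\|n_1\|^2=\sum_aq_a^2(c-q_a)^2,\qquad\|n_2\|^2=\sum_ax_a^2(c-x_a)^2.$$
Lemma 9 gives $\|n_l\|^2\le y_l+y_l^2/(1+c)$ for $l=1,2$. Hence $h_1\ge0$.

(B) Suppose that $y_1+y_2>1-c^2$. Write $4\mu=\|\Lambda^Tq+\Lambda e\|^2-\|\Lambda^Tq-\Lambda e\|^2$. The first squared norm is at least
$$2c\langle\Lambda^Tq+\Lambda e,\,q+e\rangle-c^2\|q+e\|^2=4c(\lambda+c^2)-2c^2(1+c).$$
By (7), the second is at most $(\|q-e\|+\eta)^2=2(1-c)+O(\eta)$. Substitution gives
$$h_1\ge\tfrac12(1-c)\big(y_1+y_2-(1-c^2)\big)-O(\eta)\ge-O(\eta).$$

*The bound on $h_2$.* Let $\zeta=q-e$, so that $\zeta\perp\mathbf 1$ and $\|\zeta\|^2=2(1-c)$. Consider the symmetric matrix
$$Z=Q^T\operatorname{diag}(Q\zeta)\,Q+\operatorname{diag}(\zeta).$$
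Expanding its norm and using (7) gives
$$\|Z\|^2=2\|\zeta\|^2+2\zeta^T\Lambda\zeta=4h_2+O(\eta).$$
The matrix $Z$ maps the unit vector $\sqrt t\,\mathbf 1$ to the vector $2\sqrt t\,\zeta$, which is orthogonal to it. By symmetry of $Z$, we have $\|Z\|^2\ge2\cdot4t\|\zeta\|^2=16t(1-c)$. This proves the claim.

Combining the claim with (8) and the hypothesis on $f_S''(0)$, we obtain
$$1-c\le r^2\,O(\eta). \tag{9}$$

*Matching all vertices.* Call an entry, along with its row and column, *matched* if it is at least $1-1/(50r^2)$. The other entries in a matched row or column have absolute value at most $1/(5r)$. In particular, there are equally many matched rows and columns.

Suppose that some rows are unmatched. Every row and column sums to one, and so contains an entry of at least $1/r$. For an unmatched row or column, such an entry must lie in the submatrix of unmatched rows and columns. The largest entry $c$ of this submatrix is therefore positive and largest in its entire row and column. It also satisfies $1-c>1/(50r^2)$. This contradicts (9) when $c_0$ is large.

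All rows are thus matched. Permuting the rows does not change $\Lambda$, so we may write $Q=I+E$ with $\|E\|^2=2\sum_a(1-Q_{aa})\le1/25$. Orthogonality gives $Q-Q^T=2E+E^TE$ and $\|P-I\|\le2\|E\|^2$. Hence
$$\eta\ge\|\Lambda-\Lambda^T\|\ge\|Q-Q^T\|-2\|P-I\|\ge2\|E\|-5\|E\|^2\ge\|E\|. \qquad∎$$

### 3.3 Gradient Descent and Finite Samples

GD never leaves the ball in Theorem 1. We can also add a penalty that excludes critical points outside it. Fix a smooth nondecreasing function $\psi$ with $\psi(s)=0$ for $s\le-1$ and $\psi'(s)=1$ for $s\ge0$.

Draw $n$ real samples $y_i$ and $n$ independent pairs $(b_i,w_i)$, and put $x_i=Ab_i+w_i$. Let $\hat k$ be the kernel (3) with $H$ replaced by a symmetric estimate $\hat H$. Define
$$\hat L(\theta)=\frac1\kappa\Big[\frac{\sum_{i\ne j}\big(\hat k(x_i,x_j)+\hat k(y_i,y_j)\big)}{n(n-1)}-\frac{2\sum_{i,j}\hat k(x_i,y_j)}{n^2}\Big],\qquad J(\theta)=\hat L(\theta)+\psi(\|\theta\|-\sqrt\sigma).$$

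**Theorem 3.** *In the setting of Theorem 1, with $C$ sufficiently large, the following hold.*

*(a) For every constant step size in $(0,1]$ and almost every initial point with $\|\theta\|\le\sqrt\sigma$, GD on $L$ converges to a point of $\Theta^*$.*

*(b) Let $\delta,p\in(0,1)$ and $n\ge C\sigma^{16}\delta^{-2}\big(dr\log(\sigma/\delta)+\log(1/p)\big)$. With probability at least $1-p$, simultaneously for all $\hat H$ with $\|W(\hat H-H)W\|_{\rm op}\le\delta\sigma^{-9}$ and all $\theta$ in the entire parameter space,*
$$\|\nabla J(\theta)\|\le\tfrac12\delta\sigma^{-8}\ \text{ and }\ \nabla^2J(\theta)\succeq-\tfrac12\sigma^{-8}I\quad\Longrightarrow\quad\operatorname{dist}(\theta,\Theta^*)\le\delta.$$
*On this event, perturbed GD started anywhere in the ball finds such a point with probability at least $1-p$, in a number of steps polynomial in $\sigma$, $1/\delta$ and $\log(d/p)$.*

The proof is in Appendix A.2. Part (b) addresses, for these models, the question in [2] about the effect of a finite generated sample on the landscape. It also allows the bandwidth matrix to be estimated from the same data.

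### 3.4 Kernels with Bad Local Minima

**Theorem 4.**

*(a) Whitening is needed. Let $r=3$, $d=2$, $\tau\ne0$ and $\Sigma=\sigma_w^2I$. There is a nondegenerate triangle $A^*$ for which MMD with the isotropic RBF kernel has a bad local minimum at every sufficiently large bandwidth. These minima stay bounded as the bandwidth grows.*

*(b) A wide kernel is needed. For the Gaussian mixture with any $r\ge3$, the whitened loss $L$ has a bad local minimum for all sufficiently small $\sigma$.*

*Proof.* (a) Isotropic noise only rescales the loss and increases the bandwidth, so take $\Sigma=0$. Use the coordinates of Section 2 with $W=I$, and identify $\mathbf 1^\perp$ with $\mathbb R^2$. Choose $B^*=D=\operatorname{diag}(1,1/3)$. Equations (4) and (5) still hold, with $D^2$ in place of $\Pi_*$.

The set $\mathcal M=\{m=0,G=0\}$ has a component consisting of the points $(0,DR_\varphi)$, where $R_\varphi$ is a rotation. Choose the identification so that the third moment of $R_\varphi z$ has cubic form proportional to
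$$\cos3\varphi\,(3x^2y-y^3)\pm\sin3\varphi\,(x^3-3xy^2).$$
After applying $D$, the two tensors are orthogonal, with squared norms $\beta_1=\frac13+\frac1{729}$ and $\beta_2=1+\frac1{27}$. For $3\varphi=\pi+s$, the quantity $\|T\|^2$ is therefore a positive multiple of
$$\beta_1(1+\cos s)^2+\beta_2\sin^2s=4\beta_1+(\beta_2-2\beta_1)s^2+O(s^4).$$
Since $\beta_2>2\beta_1$, the point $\bar\theta=(0,DR_{\pi/3})$ is the unique minimizer of $\|T\|^2$ on $\mathcal M\cap\mathcal B$, for a small closed ball $\mathcal B$ around $\bar\theta$. Also, $T(\bar\theta)\ne0$.

Shifting the mean of $\bar\theta$ by $-F_1(\bar\theta)=O(\varepsilon^2)$ gives a point with $F_1=O(\varepsilon^4)$ and $F_2=O(\varepsilon^2)$. At this point, $\varepsilon^{-6}L\to\|T(\bar\theta)\|^2/6$. By (4) and (5), every limit point of the minimizers of $L$ on $\mathcal B$ lies in $\mathcal M$ and has $\|T\|\le\|T(\bar\theta)\|$. These minimizers thus converge to $\bar\theta$. For small $\varepsilon$, they are interior and have positive loss.

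(b) Rescale the whitened space by $1/\sigma$. The kernel becomes $k_0(x-y)$ with $k_0(x)=e^{-\|x\|^2/2}$, and the distances between the true means $a_j^*$ tend to infinity. Place two model means at $a_1^*+x_1$ and $a_1^*+x_2$, and the others at $a_j^*+x_j$ for $j\ge3$. Up to an additive constant, $r^2L/2$ converges uniformly on bounded sets to
$$\big[k_0(x_1-x_2)-k_0(x_1)-k_0(x_2)\big]-\sum_{j\ge3}k_0(x_j).$$
The bracket has limit inferior at least $-1$ at infinity. At $x_2=-x_1$, it equals $-1-\|x_1\|^2+O(\|x_1\|^4)$. The limiting function therefore has a nonempty compact set of minimizers.

Take a closed ball containing this set in its interior. For small $\sigma$, the minimum of $L$ on the ball is interior. It is bad because no model mean is near $a_2^*$. ∎

## 4 Conclusions

With a suitable Gaussian kernel, MMD training solves linear unmixing and learns equally weighted Gaussian mixtures with any number of affinely independent components. A wide kernel matches the mean, the covariance and the third moment on separate scales. Whitening turns the last of these tasks into the alignment of two regular simplices, which has no bad local optima.

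Our polynomial bounds are large, and we have not tried to optimize them. The smallest bandwidth that gives a benign landscape remains unknown. The proof also uses the permutation symmetry of the hidden vector and the condition $r\le d+1$. It does not cover trainable unequal weights or overcomplete models.

## A PROOFS OF MAIN RESULTS

### A.1 End of Proof of Theorem 1

Let $\theta^\circ$ be a nearest point of $\Theta^*$, and let $\Delta=\theta-\theta^\circ=O(\varepsilon^2)$. Put $F=(\varepsilon^{-2}F_1,\varepsilon^{-1}F_2,F_3)$, so that $L=\varepsilon^6\|F\|^2$ and $F(\theta^\circ)=0$.

We first show that $\|\Delta\|=O(\|F\|)$. Let $\eta=\|m\|+\|G\|+\|T\|$, which is $O(\varepsilon^2)$. By Lemma 7(a), $B=B^*Q+O(\eta)$ for an orthogonal $Q$ fixing $\mathbf 1$. Equation (6) then gives $r-f(Q)=O(\eta^2)$.

Each row $q$ of $Q$ satisfies
$$1-\sum_aq_a^3\ge1-\max_aq_a=\tfrac12\min_a\|q-e_a\|^2.$$
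Thus each row is within $O(\eta)$ of a coordinate vector. These vectors are distinct because the rows are orthogonal. Hence $\|\Delta\|=O(\eta)$.

The differences $F_1-m$, $F_2-\bar F_2$ and $U_3-T$ vanish at $\theta^\circ$, and their derivatives are $O(\varepsilon^2)$ by Lemma 5. It follows that $\eta=O(\|F\|+\varepsilon^2\|\Delta\|)$. Absorbing the last term gives $\|\Delta\|=O(\|F\|)$.

Lemma 5 also gives $D^2F=O(1/\varepsilon)$. By Taylor's theorem,
$$DF(\theta)[\Delta]=F(\theta)+O(\|\Delta\|^2/\varepsilon)=F(\theta)+O(\varepsilon\|F\|).$$
Therefore $\langle\nabla L,\Delta\rangle\ge\varepsilon^6\|F\|^2$. We conclude that $\|\Delta\|^2=O(\varepsilon^{-6})\|\nabla L\|\|\Delta\|$, which gives $\|\Delta\|\le\varepsilon^{-7}\|\nabla L\|$. ∎

### A.2 Proof of Theorem 3

Each kernel term in $L$ or $\hat L$ has the form $\exp(-\frac12u^TM^{-1}u)$. Here $M\succeq\sigma^2I/4$, and $u$ is affine in $\theta$ with linear part $O(1)$. Consequently, the derivatives of $L$ and $\hat L$ of orders one to three are $O(\varepsilon)\le1/4$, everywhere and for every sample.

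(a) Since $L\ge0$ and $\nabla L$ is $\frac14$-Lipschitz, we have $\|\nabla L\|^2\le L/2$. Let $s\le1$ be the step size. If $R_0\le\|\theta\|\le\sqrt\sigma$, Lemma 6 gives
$$\|\theta-s\nabla L\|^2\le\|\theta\|^2-sL/2+s^2L/2\le\|\theta\|^2.$$
If $\|\theta\|\le R_0$, the next iterate has norm at most $R_0+1\le\sqrt\sigma$. The iterates thus remain in the ball.

We use two standard facts about GD with a constant step below the reciprocal of the gradient's Lipschitz constant. For an analytic loss, bounded iterates converge to a critical point [1]. The initial points that converge to a strict saddle form a null set [18]. The loss $L$ is analytic because $z$ is bounded, so Theorem 1 proves (a).

(b) We use uniform convergence of derivatives, as in [20]. First take $\hat H=H$ and put $s=\delta\sigma^{-8}/4$. Fix a point and a unit direction. By Hoeffding's inequality for one- and two-sample U-statistics [12], the first or second directional derivative of $\hat L-L$ exceeds $s/2$ in absolute value with probability at most $8e^{-c_1ns^2}$, for a universal $c_1>0$.

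Take $(s/8)$-nets of the ball and of the unit sphere in dimension $dr$. Their product has at most $(24\sigma/s)^{2dr}$ elements. A union bound and the derivative bounds above show that, with probability at least $1-p$, the gradient and Hessian of $\hat L-L$ are at most $s$ throughout the ball.

The first two $u$-derivatives of $\exp(-\frac12u^TM^{-1}u)$ are Lipschitz in $M\succeq I$, with a universal constant and uniformly in $u$. Replacing $H$ by $\hat H$ thus adds an error $O(\delta\sigma^{-9})\le s$.

For $\|\theta\|\ge\sqrt\sigma$, the radial derivative of $J$ is at least $3/4$. For $\sqrt\sigma-1\le\|\theta\|\le\sqrt\sigma$, it is at least $\varepsilon^4/2-2s>2s$, by Lemma 6. A point satisfying the conditions in (b) therefore lies where the penalty vanishes. At that point, $\|\nabla L\|\le\delta\sigma^{-8}$ and $\nabla^2L\succeq-\sigma^{-8}I$. Theorem 1 gives the distance bound.

Finally, $J$ has $\ell$-Lipschitz gradient and Hessian for a universal $\ell\ge1$, and $J(\theta_0)-\inf J$ is universally bounded for $\theta_0$ in the ball. For such a function and $\gamma\le1$, Theorem 3 of [14] states that perturbed GD returns, with probability at least $1-p$, a point with $\|\nabla J\|\le\gamma$ and $\nabla^2J\succeq-\sqrt{\ell\gamma}\,I$. It takes $\gamma^{-2}\operatorname{polylog}(dr/(\gamma p))$ steps. Take $\gamma=\delta\sigma^{-16}/(4\ell)$. ∎

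## B LEMMAS

**Lemma 5.** *Let $1\le R\le\sqrt\sigma$ and $\|\theta\|\le R$. For $l=0,1,2$,*
$$D^l(F_1-m)=O(\varepsilon^2R^{3-l}),\qquad D^l(F_2-\bar F_2)=O(\varepsilon^2R^{4-l}),\qquad D^lF_3=O(R^{3-l}).$$
*If $R=O(1)$, then $U_3-T$ and $\|F_3\|^2-\|T\|^2/6$ are $O(\varepsilon^2)$, as are their first two derivatives.*

*Proof.* Since $\|z\|\le\rho^{-1/2}$, the linear map $\theta\mapsto x=m+Bz$ has norm $O(1)$. Thus $\|x\|=O(R)$ and $\varepsilon\|x\|\le1$, and the same holds for $B^*z$. On this range, the exponential series gives the following bounds, up to universal constants:
$$\begin{aligned}
\|D^l(\phi_j-x^{\otimes j})\|&\lesssim\varepsilon^2\|x\|^{j+2-l}&&(j=1,2,3),\\
\big\|D^l\big(\varepsilon^{-2}(1-\phi_0)-\|x\|^2/2\big)\big\|&\lesssim\varepsilon^2\|x\|^{4-l},\\
\|D^l\phi_j\|&\lesssim j^2\|x\|^{j-l}&&(j\ge3).
\end{aligned}$$
Take expectations and use $\sum_jj^2/\sqrt{j!}<\infty$. When $R=O(1)$, the part of $F_3$ with $j\ge4$ is $O(\varepsilon)$ along with its first two derivatives. This gives the last assertion. ∎

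**Lemma 6.** *There is $1\le R_0=O(1)$ such that, whenever $R_0\le\|\theta\|\le\sqrt\sigma$,*
$$\langle\nabla L,\theta\rangle\ge\varepsilon^2\|m\|^2+\tfrac12\varepsilon^4\|\theta\|^4\ge L/4.$$

*Proof.* Let $R=\|\theta\|$, so that $\varepsilon^2R^4\le1$. Write $\bar F_2=N(\theta)-N(0,B^*)$, where
$$N(\theta)=\big((mm^T+BB^T)/\sqrt2,\ R^2/2\big).$$
The map $N$ is homogeneous of degree two, and $R^2/2\le\|N\|\le R^2$. By Lemma 5, $F_2=N+O(1)$ and $DF_2[\theta]=2N+O(1)$. Both $F_1$ and $DF_1[\theta]$ equal $m+O(\varepsilon^2R^3)$. Both $F_3$ and $DF_3[\theta]$ are $O(R^3)$.

Since $\varepsilon^6R^6\le\varepsilon^4R^2$, equation (4) gives
$$\langle\nabla L,\theta\rangle\ge\varepsilon^2\|m\|^2+\varepsilon^4\big(R^4-O(R^2)\big),\qquad L\le2\varepsilon^2\|m\|^2+\varepsilon^4\big(R^4+O(R^2)\big).$$
Choose $R_0$ so that both $O(R^2)$ terms are at most $R^4/2$. ∎

**Lemma 7.** *Let $B\mathbf 1=0$ and $\|B\|=O(1)$. Let $\eta$ be at most a sufficiently small fixed inverse power of $K$. Either condition below implies that $B=B^*Q+O(\eta)$ for an orthogonal $Q$ with $Q\mathbf 1=\mathbf 1$:*

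*(a) $BB^T-\Pi_*=O(\eta)$;*

*(b) $\|\nabla g(B)\|\le\eta$ and $\nabla^2g(B)\succeq-\eta I$.*

*Proof.* Regard $B$ as a map on $\mathbf 1^\perp$, and write $G=BB^T-\Pi_*$.

(a) All $r-1$ singular values of $B$ are close to one. Since $(I-\Pi_*)BB^T=O(\eta)$, we get $(I-\Pi_*)B=O(\eta)$. The singular values of $B^{*T}B$ on $\mathbf 1^\perp$ are $1+O(\eta)$. Take $Q$ to be its orthogonal polar factor, extended by $Q\mathbf 1=\mathbf 1$.

(b) Put $h=\operatorname{tr}G/2=(\|B\|^2-r+1)/2$ and $M=G+hI$. Then $\nabla g=2MB$, and
$$\nabla^2g[\Delta,\Delta]=\|B\Delta^T+\Delta B^T\|^2+2\langle B,\Delta\rangle^2+2\langle M,\Delta\Delta^T\rangle.$$
If $h>0$, then $\|B\|^2>r-1$ and
$$\langle B,MB\rangle\ge\frac{\|B\|^4}{r-1}-\|B\|^2+h\|B\|^2\ge h\|B\|^2.$$
Hence $h\le\eta$ in all cases.

Let $s$ be the smallest singular value of $\Pi_*B:\mathbf 1^\perp\to\operatorname{range}\Pi_*$. Choose unit singular vectors with $\Pi_*Bv=su$ and $B^Tu=sv$. Set $\xi=Bv-su$, so that $\Pi_*\xi=0$. Then
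$$\xi^TMBv=\|B^T\xi\|^2+(s^2+h)\|\xi\|^2\ge\|\xi\|^2(\|\xi\|^2+h).$$
If $\|\xi\|\ge1/4$, this gives $\|\xi\|^2+h\le4\eta$. Otherwise, $\|\xi\|^2+h\le1/16+\eta$. In both cases the sum is at most $1/4$. Taking $\Delta=uv^T$ gives
$$-\eta\le8s^2-2+2(\|\xi\|^2+h),$$
and so $s\ge1/3$.

The pseudoinverses of $B$ and $\Pi_*B$ therefore have operator norm at most $3$. Let $\Pi_B$ project onto the range of $B$. From $(I-\Pi_B)MB=-(I-\Pi_B)\Pi_*B$, we get $(I-\Pi_B)\Pi_*=O(\eta)$. The two projections have equal rank, so $\Pi_B-\Pi_*=O(\eta)$. Thus
$$G+h\Pi_B=M\Pi_B+O(\eta)=O(\eta).$$
The matrix on the left has rank at most $2r$. Taking its trace gives $(r+1)h=O(\eta)$. Hence $G=O(\eta)$, and (a) applies. ∎

**Lemma 8.** *In the notation of the proof of Theorem 2, equation (8) holds.*

*Proof.* Direct differentiation gives
$$\tfrac16f_S''(0)=\sum_{a,b}Q_{ab}(QS)_{ab}^2+\tfrac12\langle\Lambda,S^2\rangle.$$
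Let $\gamma=u^Tv=c-t$, and note that $\|u\|^2=\|v\|^2=1-t$. Since $QS=(Qu)v^T-(Qv)u^T$, the sum equals $I_1-2I_2+I_3$, where
$$\begin{aligned}
I_1&=\langle Q^T(Qu\circ Qu),\,v\circ v\rangle=\langle(1-2t)q+t^2\mathbf 1,\ (1-2t)e+t^2\mathbf 1\rangle\\
&=(1-2t)^2c+2t^2-3t^3,\\
I_2&=\langle Q^T(Qu\circ Qv),\,u\circ v\rangle=\langle\gamma u-tv+t\gamma\mathbf 1,\ \gamma v-tu+t\gamma\mathbf 1\rangle\\
&=\gamma(c^2-ct-2t+3t^2),\\
I_3&=\langle Q^T(Qv\circ Qv),\,u\circ u\rangle=\langle\Lambda e-2te+t^2\mathbf 1,\ \Lambda^Tq-2tq+t^2\mathbf 1\rangle\\
&=\mu-4tc^2+4t^2c+2t^2-3t^3.
\end{aligned}$$
Also, $S^2=\gamma(uv^T+vu^T)-(1-t)(uu^T+vv^T)$. By (7),
$$\tfrac12\langle\Lambda,S^2\rangle=\gamma(c^2-t)-(1-t)(\lambda-t)+O(\eta).$$
On adding these expressions, the terms in $t^2$ and $t^3$ cancel, leaving (8). ∎

**Lemma 9.** *Let $x$ be a unit vector with largest entry $c\in(0,1)$. If $y=\sum_ax_a^2(c-x_a)\le1-c^2$, then*
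$$\sum_ax_a^2(c-x_a)^2\le y+\frac{y^2}{1+c}.$$

*Proof.* Remove one entry equal to $c$, and give the others probabilities $p_a=x_a^2/(1-c^2)$. Let $V\ge0$ take the value $c-x_a$ with probability $p_a$. Its mean is $s=y/(1-c^2)\in[0,1]$. The claim is equivalent to
$$\mathbb EV^2\le s+(1-c)s^2.$$
Suppose that it fails. We derive two incompatible consequences.

First, some value of $V$ exceeds $1+(1-c)s$. The corresponding entry satisfies $x_a<-(1-c)(1+s)$. Its contribution to the mean gives
$$s>\frac{1-c}{1+c}(1+s)^2\big(1+(1-c)s\big). \tag{10}$$

Second, distinct remaining indices satisfy $(x_a-x_b)^2\le2(1-c^2)$. Therefore
$$\operatorname{Var}V=\sum_{a<b}p_ap_b(x_a-x_b)^2\le(1-c^2)\Big(1-\sum_ap_a^2\Big)=1-c^2-\mathbb E(c-V)^2.$$
This gives $2\operatorname{Var}V\le1-c^2-(c-s)^2$. Failure of the claim thus implies
$$\chi(s):=c^2-\tfrac12+(1-c)s-(c-\tfrac12)s^2<0. \tag{11}$$

If $c\le2/3$, then (10) gives $15s>(1+s)^2(3+s)$. This is impossible, because
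$$(1+s)^2(3+s)-15s=(s-\tfrac23)^2(s+\tfrac{19}3)+\tfrac5{27}>0.$$

Hence $c>2/3$, and $\chi$ is concave. We have $\chi(1)=(1-c)^2>0$ and $\chi(\frac14)=c^2-\frac5{16}c-\frac7{32}>0$. So (11) forces $s<1/4$. Now (10) gives $(1-c)/(1+c)<s/(1+s)^2<4/25$, and so $c>21/29>1/\sqrt2$. Then $\chi(0)>0$ as well. By concavity, $\chi>0$ on $[0,1]$, contradicting (11). ∎
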